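# A minimization principle for the diffusion bridge of fish migration with nonlinear costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unit-time count of fish passing a fixed point between sunrise and sunset has been modeled by a square-root diffusion pinned at zero. Yoshioka derived this bridge from a control problem whose running cost is linear in the count. We replace the linear factor by any positive continuous function that is bounded near zero. For constant positive volatility, and a deterministic source and weight subject only to integrability conditions, two integral tests decide exactly when the minimum cost is finite. The penalized values always converge to the constrained value. When that value is finite, an optimal feedback exists in the weak sense, and we find the leading terminal behavior of the value and of every optimal control. A one-parameter family of costs containing the linear one is solved in closed form. Under a growth restriction, only the linear cost makes a deterministic reversion rate optimal from all initial states.

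**Keywords**

Diffusion bridge, Terminal constraint, Nonlinear cost, Penalty method, Fish migration

## 1. Introduction

We study which costs of migration are compatible with a fish count that must vanish at sunset, and which dynamics these costs select.

### 1.1 Problem background

Yoshioka [2] described sub-hourly counts of the fish *Ayu* by a square-root diffusion whose reversion rate blows up at sunset. In [1], he showed that this rate minimizes an energy with a time-dependent weight. The model has since been extended to mean-field coefficients [3], misspecification [4], several timescales [5], and random initial and terminal times [6]. To our knowledge, Propositions 2 and 3 of [1] remain the strongest results on the minimization principle itself.

Those results require a cost proportional to the count. The value function is then affine, and the volatility drops out of the Hamilton–Jacobi–Bellman (HJB) equation. Crowding, or the savings from schooling, would make the cost nonlinear. The HJB equation is then degenerate, fully nonlinear, and singular at the terminal time.

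Related constraints occur in optimal liquidation [7,8], where the constrained variable has no Brownian part and the value is a power of that variable. Backhoff-Veraguas and Zhang [9] reduced power-cost problems for martingales ending in $\{0,1\}$ to ordinary differential equations. Our state also receives a source, which pushes it away from the target until the last moment and in general prevents separation of variables.

### 1.2 Aim and contribution

We extend the principle of [1] to a general state cost $g$, under Assumptions (a)–(c) below and with constant positive volatility.

- **Proposition 2**, the main result, gives a necessary and sufficient condition for finite cost and proves convergence of the penalty method. When the cost is finite, it also gives an optimal feedback and sharp terminal asymptotics.
- **Proposition 3** solves a family of nonlinear problems exactly. Its linear member recovers Propositions 2 and 3 of [1], without their smoothness or blow-up rate assumptions.
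- **Proposition 4** shows that, under a growth restriction, the original bridge is optimal from all initial states only for linear $g$.

Several tools are borrowed. The time factor and the penalty method are those of [1,7]. The use of a separable solution as an asymptotic profile follows the theory of the porous medium equation [10]; compare also [9]. The test for the existence of our profile is a form of Belohorec's criterion [11], and its construction is the usual monotone iteration for sublinear equations [12]. The existence proof follows the compactness approach of, e.g., [13]. The new steps are the comparison with the separable solution in the presence of the source, and the estimates that give compactness without coercivity of the cost near zero or infinity.

**Section 2** recalls the bridge, **Section 3** states the results, and **Section 4** applies them. **Section 5** concludes. All proofs are in the **Appendix**.

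## 2. Diffusion bridge

### 2.1 The model

Let $0$ be sunrise, $T$ sunset, and $B$ a standard Brownian motion. The bridge of [2] solves the stochastic differential equation (SDE)

$$\mathrm dX_t=(a_t-h_tX_t)\,\mathrm dt+\sigma\sqrt{h_tX_t}\,\mathrm dB_t,\qquad X_0=X_T=0, \tag{1}$$

with source $a$, volatility $\sigma>0$, and reversion rate $h$. In [1], $h$ is continuously differentiable and, for some $c,c'>0$,

$$\frac c{T-t}\le h_t\le\frac c{T-t}+c'. \tag{2}$$

### 2.2 Control perspective

Fix $m>0$ and put

$$q=m+1,\qquad \theta=\frac m{m+1},\qquad \kappa=\frac2{\sigma^2},\qquad \alpha_t=\int_t^Ta_s\,\mathrm ds .$$

For a positive weight $w$ with $w^{1/m}$ integrable, define

$$A_t=\Big(\frac1q\int_t^Tw_s^{1/m}\mathrm ds\Big)^{-m},\qquad C_t=\int_t^Ta_sA_s\,\mathrm ds,\qquad h_t=(w_tA_t)^{1/m}. \tag{3}$$

With $H_t=\int_0^th_s\,\mathrm ds$, we have $A_t=A_0e^{\theta H_t}\uparrow\infty$ as $t\uparrow T$. Conversely, every positive $h$ that is locally integrable on $[0,T)$ with $H_T=\infty$ arises from the weight $w=h^me^{-\theta H}$.

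The result of [1] concerns the running cost $Xu^q/(qw)$, where the control $u$ replaces $h$ in (1). For constant $a>0$ and under (2), the penalized values converge to $A_tx+C_t$, and $h$ is optimal. This value is finite when $c<1+1/m$.

## 3. Control problem

### 3.1 Original and penalized problems

The following assumptions hold throughout. The volatility is a positive constant, except in Propositions 5 and 6.

***Assumptions***

(a) The source $a$ is deterministic, non-negative, and integrable on $[0,T]$.

(b) The weight $w$ is deterministic, positive, and Borel, and $w^{1/m}$ is integrable on $[0,T]$.

(c) The function $g$ is positive and continuous on $(0,\infty)$ and bounded on $(0,1]$. We set $g(0)=0$; continuity at $0$ is not required.

A *control from $(t,x)\in[0,T)\times[0,\infty)$* consists of a filtered probability space with a Brownian motion $B$, a progressive process $u\ge0$, and a continuous adapted process $X\ge0$ on $[t,T]$. We require $\int_t^Tu_sX_s\,\mathrm ds<\infty$ a.s. and

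$$\mathrm dX_s=(a_s-u_sX_s)\,\mathrm ds+\sigma\sqrt{u_sX_s}\,\mathrm dB_s,\qquad X_t=x. \tag{4}$$

The expected cost incurred after time $s$ is

$$J_s(u)=\mathbb E\int_s^T\frac{g(X_r)u_r^q}{qw_r}\,\mathrm dr. \tag{5}$$

As in [1], the original **Problem O** and the penalized **Problem P** are

$$\Phi(t,x)=\inf\{J_t(u):X_T=0\text{ a.s.}\},\qquad \Phi_\eta(t,x)=\inf\Big\{J_t(u)+\frac1\eta\mathbb EX_T\Big\}, \tag{6}$$

where $\eta>0$. If $x+\alpha_t=0$, then $X\equiv0$ and both values vanish.

### 3.2 The spatial profile

Write $\mathcal L\phi=x(\phi''/\kappa-\phi')$. The HJB equation is

$$\partial_t\Phi+a_t\partial_x\Phi+\inf_{u\ge0}\Big\{u\mathcal L\Phi+\frac{gu^q}{qw_t}\Big\}=0 .$$

It serves only as motivation. When $a=0$, it has the solution $A_tf(x)$ if

$$-\mathcal Lf=g^{1/q}f^\theta\ \text{ on }(0,\infty),\qquad f(0)=0,\qquad \lim_{x\to\infty}e^{-\kappa x}f'(x)=0. \tag{7}$$

Define

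$$K=\int_1^\infty\big(g(x)e^{-\kappa x}\big)^{1/q}\,\frac{\mathrm dx}x. \tag{8}$$

***Proposition 1 (Profile)***

*Problem (7) has a solution $f\in C[0,\infty)\cap C^2(0,\infty)$ that is positive on $(0,\infty)$ if and only if $K<\infty$. This solution is unique, belongs to $C^1[0,\infty)$, and satisfies*

$$0<f'(x)\le\kappa f(x)+f'(0),\qquad x\ge0. \tag{9}$$

When $K<\infty$, we put

$$k(x)=\Big(\frac{f(x)}{g(x)}\Big)^{1/q}\ \ (x>0),\qquad k(0)=0,\qquad \ell(y)=\sup_{R>y}\Big(1-\frac yR\Big)\min_{[0,R]}f'.$$

The function $\ell$ is positive and non-increasing, and $\ell(y)\to f'(0)$ as $y\downarrow0$.

### 3.3 The minimization principle

***Proposition 2 (Main result)***

*(i) For all $(t,x)$, $\Phi_\eta(t,x)\uparrow\Phi(t,x)\in[0,\infty]$ as $\eta\downarrow0$. If $x+\alpha_t>0$, then $\Phi(t,x)<\infty$ if and only if*

$$K<\infty\quad\text{and}\quad C_0<\infty. \tag{10}$$

*Assume (10) in the remaining statements.*

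*(ii) Problem O has an optimal control from every $(t,x)$. For any two optimal controls from $(t,x)$, there is one Borel function $U$ such that both satisfy $u_s=U(s,X_s)$, $\mathrm ds\otimes\mathrm d\mathbb P$-a.e. on $\{X_s>0\}$.*

*(iii) For all $(t,x)$,*

$$A_tf(x)+\ell(x+\alpha_t)C_t\le\Phi(t,x)\le e^{\kappa\alpha_t}\big(A_tf(x)+f'(0)C_t\big). \tag{11}$$

*As $t\uparrow T$, uniformly in $x\ge0$,*

$$\Phi(t,x)=(1+o(1))\big(A_tf(x)+f'(0)C_t\big). \tag{12}$$

*(iv) Every optimal control satisfies, as $s\uparrow T$,*

$$\mathbb E\int_s^T\frac{g(X_r)}{qw_r}\,\big|u_r-h_rk(X_r)\big|^q\,\mathrm dr=o\big(J_s(u)\big). \tag{13}$$

The first test in (10) does not involve the source or the weight. The second does not involve the state cost or the volatility. By (13), the singular factor $h$ is the same for every cost with $K<\infty$. To leading order, the cost changes only the multiplier $k$.

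### 3.4 Exact solutions

For $\lambda\in\mathbb R$, let $e_\lambda(x)=\int_0^xe^{\lambda y}\mathrm dy$ and

$$A_t^{(\lambda)}=\Big(\frac1q\int_t^Tw_s^{1/m}e^{-\lambda(\alpha_t-\alpha_s)/m}\,\mathrm ds\Big)^{-m}. \tag{14}$$

Define $C^{(\lambda)}$ and $h^{(\lambda)}$ from $A^{(\lambda)}$ as in (3).

***Proposition 3 (Solvable costs)***

*Assume $C_0<\infty$. Let $\lambda<\kappa$ and*

$$g(x)=\frac{\big((1-\lambda/\kappa)\,xe^{\lambda x}\big)^q}{e_\lambda(x)^m}. \tag{15}$$

*Then $\Phi(t,x)=A_t^{(\lambda)}e_\lambda(x)+C_t^{(\lambda)}$. A control is optimal if and only if*

$$u_sX_s=\frac{h_s^{(\lambda)}}{1-\lambda/\kappa}\,e_{-\lambda}(X_s),\qquad \mathrm ds\otimes\mathrm d\mathbb P\text{-a.e.} \tag{16}$$

*With this feedback, (4) has a unique strong solution.*

For $\lambda=0$ we obtain $g(x)=x$ and the bridge (1). For $\lambda>0$, the optimal outflow $uX$ saturates at large counts.

***Remark 1*** The controls in [1] are adapted to the filtration of $B$. Our upper bounds use only such controls, so the criterion (10) and formulas (11)–(12) hold for that class too. In Proposition 3 the optimizer belongs to that class. The corresponding penalized value then lies between $\Phi_\eta$ and $\Phi$, and so it also converges to $\Phi$.

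***Proposition 4 (Characterization of the linear cost)***

*Assume $C_0<\infty$ and $\int_0^\infty g(x)e^{-\kappa x}\mathrm dx<\infty$. Let $\tilde h\ge0$ be deterministic and locally integrable on $[0,T)$. Then $u=\tilde h$ is optimal from every $(t,x)$ if and only if $g$ is a constant multiple of $x$ and $\tilde h=h$ a.e.*

## 4. Application

### 4.1 Power costs and the role of noise

We write $\asymp$ for two-sided bounds up to positive constants. Under (2), $A_t\asymp(T-t)^{-\theta c}$. If $a_t\asymp(T-t)^{\nu-1}$ near $T$ with $\nu>0$, a form used in [5], then $C_0<\infty$ exactly when $\theta c<\nu$.

In particular, let $a>0$ be constant and $g(x)=x^p$ with $p\ge0$. Then $K<\infty$, and the cost is finite exactly when $c<1+1/m$. This threshold depends on neither $p$ nor $\sigma>0$. Without noise, it does depend on $p$.

***Proposition 5 (Noise-free problem)***

*Let $\sigma=0$, let $a>0$ be constant, assume (2), and let $g(x)=x^p$ with $0<p\le q$. Then $\Phi(t,x)<\infty$ if and only if $c<p(1+1/m)$.*

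For example, take $m=1$. If $g(x)=x^2$ and $2\le c<4$, arbitrarily weak noise turns a finite cost into an infinite one. If $g(x)=\sqrt x$ and $1\le c<2$, it does the opposite. The two thresholds agree only at $p=1$.

### 4.2 The models fitted to Ayu

The models fitted in [1] have time-dependent volatility. The finiteness test extends to that case.

***Proposition 6 (Variable volatility)***

*Let $\sigma$ be a Borel function of time with $0<\sigma_-\le\sigma_s\le\sigma_+<\infty$. Suppose that $g(x)e^{-\lambda x}$ is bounded for some $\lambda\in(0,2/\sigma_+^2)$. Then $\Phi(t,x)<\infty$ if and only if $C_0<\infty$.*

In Section 4 of [1], $c=1$, the source is bounded, and $0.12\le\sigma_t^2\le0.52$ in both years. Hence, with the corresponding weights, the minimum cost is finite for every $m>0$ and every $g$ satisfying (c) with $g(x)=O(e^{3.8x})$.

## 5. Conclusion

Under (a)–(c) and constant positive volatility, two integral tests determine when the minimization principle has finite cost. The singular time factor of the optimal control is common to all such costs. Under the growth restriction of Proposition 4, independence of the count characterizes the linear cost.

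Outside the family (15), we have identified the optimal feedback only asymptotically, and we do not claim uniqueness in law of the optimal process. Random weights and the estimation of $g$ from data are not treated here.

## Appendix

### A. Proofs

Put $\beta=g^{1/q}$, $S=e_\kappa$, and $\pi(x)=\kappa e^{-\kappa x}\beta(x)/x$. For $\varphi\ge0$, define

$$(G\varphi)(x)=\int_0^xe^{\kappa y}\int_y^\infty\kappa e^{-\kappa r}\varphi(r)\,\frac{\mathrm dr}r\,\mathrm dy. \tag{17}$$

We have $(e^{-\kappa x}\phi')'=\kappa e^{-\kappa x}\mathcal L\phi/x$. Thus $-\mathcal LG\varphi=\varphi$ when $\varphi$ is continuous and $G\varphi$ is finite, and (7) is equivalent to $f=G(\beta f^\theta)$. If $\varphi\in C_c(0,\infty)$, then $G\varphi$ is in $C^2[0,\infty)$ and is eventually constant.

***Proof of Proposition 1***

*Necessity and (9).* Let $f$ be a positive solution, and put

$$\psi(x)=e^{-\kappa x}f'(x)=\int_x^\infty\pi f^\theta .$$

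This function is positive and decreasing. Near $0$, boundedness of $\beta f^\theta$ gives $\psi=O(\ln(1/x))$. Hence $f=O(x\ln(1/x))$, and therefore $\psi(0)<\infty$.

Monotonicity of $\psi$ gives $f\ge\psi S$. Since $f'=\psi+\kappa S\psi$, (9) follows. Integrating $(q\psi^{1/q})'=-\pi(f/\psi)^\theta$ gives

$$q\psi(x)^{1/q}=\int_x^\infty\pi\,(f/\psi)^\theta. \tag{18}$$

Consequently $K':=\int_0^\infty\pi S^\theta<\infty$. By (c), this is equivalent to $K<\infty$.

*Construction.* Choose nonzero $\chi_n\in C_c(0,\infty)$ with $0\le\chi_n\uparrow1$. Set

$$f_0=\varepsilon G(\chi_1\beta),\qquad F_n=\chi_n\beta f_{n-1}^\theta,\qquad f_n=GF_n .$$

For small $\varepsilon>0$, we have $f_0^\theta\ge\varepsilon$ on the support of $\chi_1$, so $f_1\ge f_0$. By induction, $F_n$, $f_n'$, and $f_n$ increase with $n$, and $F_n\le\beta f_n^\theta$.

The limit $f$ is non-decreasing and satisfies $f=G(\beta f^\theta)$ in $[0,\infty]$. By this equation, $f$ is either finite everywhere or infinite on all of $(0,\infty)$. If $K=\infty$, the first part of the proof forces the second case. If $K<\infty$, then for large $N$ we have $f_0\le NS$ and

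$$G\big(\beta(NS)^\theta\big)\le N^\theta K'S\le NS .$$

So $f\le NS$, and $f$ solves (7).

*Uniqueness.* Let $\tilde f$ be another positive solution, with corresponding $\tilde\psi$. It is increasing with $\tilde f'(0)>0$, so $\tilde f\ge\delta f_0$ for some $\delta\in(0,1)$. Iteration gives $\tilde f\ge\delta^{\theta^n}f_n$, and hence $\tilde f\ge f$.

The function $\tilde\psi f-\psi\tilde f$ vanishes at $0$ and has derivative $\pi(f^\theta\tilde f-\tilde f^\theta f)\ge0$. Thus $\tilde f/\tilde\psi\le f/\psi$. By (18), $\tilde\psi\le\psi$, so $\tilde f\le f$. □

***Preliminary identities***

The function $A^{(\lambda)}$ is locally absolutely continuous on $[0,T)$, and

$$\frac{\mathrm d}{\mathrm ds}A_s^{(\lambda)}=\big(\theta h_s^{(\lambda)}-\lambda a_s\big)A_s^{(\lambda)},\qquad e^{-|\lambda|\alpha_s}\le\frac{A_s^{(\lambda)}}{A_s}\le e^{|\lambda|\alpha_s}. \tag{19}$$

For any control, localization and $X\ge0$ give $\mathbb E\int_t^Tu_sX_s\,\mathrm ds\le x+\alpha_t$. The stochastic integral in (4) is therefore a square-integrable martingale, and

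$$\mathbb EX_s+\mathbb E\int_t^su_rX_r\,\mathrm dr=x+\alpha_t-\alpha_s. \tag{20}$$

If $\phi\in C^2[0,\infty)$ is eventually constant, Itô's formula gives

$$\mathbb E\phi(X_s)=\phi(x)+\int_t^s\mathbb E\big[a_r\phi'(X_r)+u_r\mathcal L\phi(X_r)\big]\,\mathrm dr. \tag{21}$$

Let $D(z)=z^q/q-z+\theta$ for $z\ge0$. This function is non-negative and vanishes only at $z=1$.

***Lemma 1 (Cost identity)***

*Suppose that $x+\alpha_t>0$ and that a control has $X_T=0$ and $J_t<\infty$. Then (10) holds. Moreover, for all $\lambda\in\mathbb R$ and $s\in[t,T)$,*

$$J_s=A_s^{(\lambda)}\mathbb Ef(X_s)+\int_s^Ta_rA_r^{(\lambda)}\,\mathbb E(f'-\lambda f)(X_r)\,\mathrm dr+\Delta_s^{(\lambda)}, \tag{22}$$

*where*

$$\Delta_s^{(\lambda)}=\mathbb E\int_s^T\mathbf 1_{\{X_r>0\}}\,h_r^{(\lambda)}A_r^{(\lambda)}f(X_r)\,D\Big(\frac{u_r}{h_r^{(\lambda)}k(X_r)}\Big)\mathrm dr .$$

*Proof.* Let $y_n(s)=\mathbb Ef_n(X_s)$, so that $y_n(T)=0$. By (21), $f_n'\ge0$, $F_n\le\beta f_n^\theta$, and Hölder's inequality,

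$$-y_n'\le\big(\mathbb E[g(X)u^q]\big)^{1/q}y_n^\theta\quad\text{a.e.}$$

Divide by $(y_n+\delta)^\theta$, integrate over $[s,T]$, and let $\delta\downarrow0$. Hölder's inequality in time gives

$$q\,y_n(s)^{1/q}\le\int_s^T\big(\mathbb E[g(X_r)u_r^q]\big)^{1/q}\mathrm dr\le(qJ_s)^{1/q}\Big(\int_s^Tw_r^{1/m}\mathrm dr\Big)^\theta .$$

Equivalently,

$$A_sy_n(s)\le J_s. \tag{23}$$

If $K=\infty$, then $f_n\uparrow\infty$ on $(0,\infty)$, so (23) forces $X_s=0$ a.s. for every $s$. This contradicts (20). Hence $K<\infty$.

Now $y_s=\mathbb Ef(X_s)$ satisfies $A_sy_s\le J_s$, which tends to $0$ as $s\uparrow T$. By (9), $\mathbb Ef'(X_s)$ is bounded in $s$. Put $F=\beta f^\theta$. Monotone convergence in (21), applied to $f_n$, shows that $y$ is absolutely continuous, with

$$y'=a\,\mathbb Ef'(X)-\mathbb E[uF(X)].$$

We omit the superscript $(\lambda)$ in the next two displays. On $(0,\infty)$ we have $F=f/k$ and $gk^q=f$. Also $h^m=wA$. Therefore

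$$\frac{gu^q}{qw}-AuF+\theta hAf=hAf\,D\Big(\frac u{hk}\Big),$$

and the left side vanishes at $x=0$. With (19), this gives

$$(Ay)'+\frac{\mathbb E[g(X)u^q]}{qw}=aA\,\mathbb E(f'-\lambda f)(X)+hA\,\mathbb E\Big[\mathbf 1_{\{X>0\}}f(X)D\Big(\frac u{hk(X)}\Big)\Big].$$

For $\lambda=0$ the right side is non-negative, and integration up to $T$ proves (22). By (20) and Markov's inequality, $\mathbb Ef'(X_r)\ge\ell(x+\alpha_t)$. Hence

$$J_t\ge A_tf(x)+\ell(x+\alpha_t)C_t. \tag{24}$$

Thus $C_t<\infty$, and so $C_0<\infty$. For general $\lambda$, the term containing $a$ is now known to be integrable, and $A_s^{(\lambda)}y_s\to0$ by (19). Integration proves (22). □

***Lemma 2 (Feedback construction)***

*Assume $C_0<\infty$ and let $\lambda\in\mathbb R$. Let $\phi\in C^1[0,\infty)\cap C^2(0,\infty)$ be strictly increasing, with $\phi(0)=0$ and $\phi''$ integrable near $0$. Let $\bar k\ge0$ be such that $x\bar k(x)$ is locally Lipschitz on $[0,\infty)$. Suppose that on $(0,\infty)$*

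$$\bar k\,\mathcal L\phi\le-\phi,\qquad g\bar k^q\le\phi,\qquad \phi'\le\lambda\phi+\phi'(0). \tag{25}$$

*Then any control can be continued from any time $s<T$ by $u_r=h_r^{(\lambda)}\bar k(X_r)$, with a unique strong solution. The continuation satisfies $X_T=0$ and*

$$J_s\le A_s^{(\lambda)}\mathbb E\phi(X_s)+\phi'(0)C_s^{(\lambda)} .$$

*The same holds for bounded Borel $\sigma$ if (25) holds at every time.*

*Proof.* We omit the superscript $(\lambda)$ and extend $x\bar k(x)$ by zero to $x<0$. On compact subintervals of $[s,T)$, the deterministic time change $\int(1+a+h)\,\mathrm dr$ makes the time coefficients bounded. In $x$, the drift is locally Lipschitz and the diffusion coefficient is locally $1/2$-Hölder. Weak existence [17, Section 6.1] and the Yamada–Watanabe theorems [15, Chapter IX] give a unique strong solution up to explosion.

The solution is non-negative, since $\mathrm dX=a\,\mathrm dr$ below zero. The process $X_r+\alpha_r$ is a non-negative local supermartingale, so $X$ does not explode and has a limit at $T$. The localization preceding (20) gives $\mathbb E\int_s^Tu_rX_r\,\mathrm dr<\infty$. Thus (4) holds up to $T$.

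Itô's formula applies to $\phi$ because $\phi'$ is locally absolutely continuous [15, Chapter VI]. The process

$$Y_r=A_r\phi(X_r)+\phi'(0)C_r+\int_s^r\frac{g(X_\tau)u_\tau^q}{qw_\tau}\,\mathrm d\tau$$

has drift

$$aA\big(\phi'-\lambda\phi-\phi'(0)\big)+\mathbf 1_{\{X>0\}}hA\Big(\theta\phi+\bar k\mathcal L\phi+\frac{g\bar k^q}q\Big)\le0 .$$

So $Y$ is a non-negative local supermartingale, and Fatou's lemma gives the cost bound. Also, $Y$ has a finite limit at $T$ while $A_r\to\infty$. Hence $\phi(X_r)\to0$, and $X_T=0$. □

***Lemma 3 (Compactness)***

*Let $(u^n,X^n)$ be controls from $(t,x)$ with $\sup_nJ_t(u^n)<\infty$. Then there is a control $(u,X)$ such that, along a subsequence,*

$$J_t(u)\le\liminf J_t(u^n),\qquad \mathbb EX_T\le\liminf\mathbb EX_T^n .$$

*Proof.* Put $v^n=u^nX^n$ and $\bar x=x+\alpha_t$.

*Step 1: uniform integrability.* For $\chi\in C_c(0,\infty)$ with $0\le\chi\le1$, apply (21) to $\phi=G\varphi$ with $\varphi(y)=y\chi(y)$. This gives

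$$\mathbb E\int_t^Tv^n\chi(X^n)\,\mathrm ds\le\phi(x)+\int_t^Ta_s\mathbb E\phi'(X_s^n)\,\mathrm ds,\qquad \phi'(y)=\kappa\int_y^\infty e^{-\kappa(r-y)}\chi(r)\,\mathrm dr .$$

If $\chi$ is supported in $(0,\delta)$, then $\phi'\le\kappa\delta$. If it is supported in $(R,\infty)$, then $\phi'(y)\le e^{-\kappa R/2}+2y/R$. Let $\chi$ increase to the indicators of these intervals and use (20).

On $\{\delta\le X^n\le R\}$, $v^n$ is at most a constant times $\beta(X^n)u^n$, and we use Hölder's inequality. Altogether, for any measurable set $\Gamma$ of times and outcomes,

$$\mathbb E\int_t^T\mathbf 1_\Gamma v^n\,\mathrm ds\le\bar x\Big(\kappa\delta+e^{-\kappa R/2}+\frac{2\bar x}R\Big)+N_{\delta,R}\,J_t(u^n)^{1/q}\Big(\mathbb E\int_t^T\mathbf 1_\Gamma w^{1/m}\mathrm ds\Big)^\theta .$$

By (b), the $v^n$ are uniformly integrable. De la Vallée Poussin's criterion gives a convex superlinear $\Theta\ge0$ with $\sup_n\mathbb E\int_t^T\Theta(v^n)\,\mathrm ds<\infty$.

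*Step 2: the limit process.* By Step 1 and the Arzelà–Ascoli theorem, the processes $V^n=\int_t^\cdot v^n\mathrm ds$ are tight in $C[t,T]$. The martingale parts $M^n$ of $X^n$ have brackets $\sigma^2V^n$, so they are also tight [16, Theorem VI.4.13]. By Skorokhod's representation, we may assume along a subsequence that $(X^n,M^n,V^n)\to(X,M,V)$ uniformly, a.s. Then

$$X=x+\int_t^\cdot a_s\,\mathrm ds-V+M\ge0 .$$

A weak limit of continuous local martingales is a local martingale for the filtration of the joint limit [16, Proposition IX.1.17]. Applying this to $M^n$ and $(M^n)^2-\sigma^2V^n$ shows that $M$ is a local martingale with $\langle M\rangle=\sigma^2V$.

*Step 3: lower semicontinuity.* Let $\gamma(y)=g(y)/y^q$ for $y>0$, let $\gamma(0)=0$, and put

$$I(X,V)=\int_t^T\frac{\gamma(X_s)\dot V_s^q}{qw_s}\,\mathrm ds .$$

For $\varepsilon>0$, Fatou's lemma shows that

$$L_\varepsilon=\liminf_n\Big(I(X^n,V^n)+\varepsilon\int_t^T\Theta(\dot V^n)\,\mathrm ds\Big)$$

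is finite a.s. Fix such an outcome and a subsequence attaining $L_\varepsilon$. Along it, the $\dot V^n$ are uniformly integrable on $[t,T]$. So $V$ is absolutely continuous, and $\dot V^n\to\dot V$ weakly in $L^1$.

On $\{s:X_s\ge\delta\}$, the ratio $\gamma(X^n)/\gamma(X)$ tends to $1$ uniformly. The functional

$$v\mapsto\int_{\{X\ge\delta\}}\frac{\gamma(X_s)|v_s|^q}{qw_s}\,\mathrm ds$$

is convex and lower semicontinuous on $L^1$, hence weakly lower semicontinuous. Letting $\delta\downarrow0$ gives $I(X,V)\le L_\varepsilon$. Taking expectations and letting $\varepsilon\downarrow0$ gives $\mathbb EI(X,V)\le\liminf J_t(u^n)$.

Finally, the occupation times formula gives $\int\mathbf 1_{\{X=0\}}\mathrm dV=0$. Thus $u=\mathbf 1_{\{X>0\}}\dot V/X$ satisfies $uX=\dot V$. On an extension of the space, $M=\sigma\int\sqrt{uX}\,\mathrm dB$ for a Brownian motion $B$. So $(u,X)$ is a control with cost $\mathbb EI(X,V)$. The bound on $\mathbb EX_T$ follows from Fatou's lemma. □

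***Proof of Proposition 2***

We may assume $x+\alpha_t>0$.

*Step 1: penalization and existence.* The values $\Phi_\eta$ increase as $\eta\downarrow0$ to a limit $L\le\Phi(t,x)$. If $L=\infty$, equality holds. Otherwise, take $\eta_n\downarrow0$ and controls that are $1/n$-optimal for $\Phi_{\eta_n}$. They satisfy $\limsup J_t(u^n)\le L$ and $\mathbb EX_T^n\le\eta_n(L+1)$. Lemma 3 gives a control with $X_T=0$ and cost at most $L$. Hence $L=\Phi(t,x)$, and the infimum is attained.

*Step 2: the criterion and the bounds.* Lemma 1 and (24) give the necessity of (10) and the lower bound in (11).

Now assume (10). Fix $\mu>1$ and $\mu'\in(\mu^\theta,\mu)$. The function $F=\beta f^\theta$ is positive and continuous on $(0,\infty)$, and $\mu F\le Nx^\theta$ on $(0,1]$ for some $N$. For $\delta\in(0,1)$, a partition of unity gives a smooth $\bar F$ on $(0,\infty)$ that equals $Nx^\theta$ near $0$ and satisfies

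$$\mu^\theta F\le\bar F\le\mu'F+Nx^\theta\mathbf 1_{(0,\delta)} .$$

Put $\phi=G\bar F$ and $\bar k=\phi/\bar F$, with $\bar k(0)=0$. For small $\delta$, (17) gives

$$\phi'\le\mu'f'+\frac{N\kappa\delta^\theta}\theta\mathbf 1_{[0,\delta]}\le\mu f' .$$

We check the hypotheses of Lemma 2 with $\lambda=\kappa$:

- $\bar k\mathcal L\phi=-\phi$ by definition.
- $g\bar k^q\le\phi^q/(\mu f)^m\le\phi$.
- $\phi'\le\kappa\phi+\phi'(0)$ follows as (9) did, because $e^{-\kappa x}\phi'$ decreases.
- Near $0$, $\phi''=O(x^{\theta-1})$, and $x\bar k=x^{1-\theta}\phi/N$ is Lipschitz.

By Lemma 2 and (19), any control can be continued from time $s$ so that $X_T=0$, with

$$\text{cost after }s\ \le\ \mu e^{\kappa\alpha_s}Q_s,\qquad Q_s:=A_s\mathbb Ef(X_s)+f'(0)C_s. \tag{26}$$

Taking $s=t$ and $\mu\downarrow1$ completes (i) and (11).

For (12), fix $\delta>0$ and compare the lower bound in (11) with $A_tf(x)+f'(0)C_t$. For $x\le\delta$, the relative deficit is at most $1-\ell(\delta+\alpha_t)/f'(0)$. For $x>\delta$, it is at most $f'(0)C_t/(A_tf(\delta))$. Let $t\uparrow T$ and then $\delta\downarrow0$. Since also $e^{\kappa\alpha_t}\to1$, (12) follows.

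*Step 3: feedback form.* We use the mimicking theorem [14, Corollary 3.7]. It applies to an Itô process whose drift and squared diffusion coefficient are $\mathrm ds\otimes\mathrm d\mathbb P$-integrable. If these are replaced by their conditional expectations given the current state, the resulting SDE has a weak solution with the same one-dimensional marginals.

Let $u$ be optimal, and put $U(s,y)=\mathbb E[u_sX_s\mid X_s=y]/y$ for $y>0$, with $U(s,0)=0$. By (20), the theorem gives a control with feedback $U$ and the same marginals. In particular, it ends at $0$. By strict convexity of $u^q$ and Jensen's inequality, it is strictly cheaper unless $u_s=U(s,X_s)$ a.e. on $\{X_s>0\}$. So every optimal control has this form.

Given two optimal controls, choose between them by a fair coin at time $t$. The mixture is optimal, and its feedback serves for both. This proves (ii).

*Step 4: terminal behavior.* Let $u$ be optimal. The continuation in (26) cannot improve it, so $J_s\le e^{\kappa\alpha_s}Q_s$. Since $X_r\to0$, Fatou's lemma gives $\liminf_{r\uparrow T}\mathbb Ef'(X_r)\ge f'(0)$. By (22),

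$$(1-o(1))Q_s+\Delta_s^{(0)}\le J_s\le(1+o(1))Q_s .$$

Therefore $\Delta_s^{(0)}=o(J_s)$.

For each $\delta>0$, there is $N_\delta$ with $|z-1|^q\le\delta z^q+N_\delta D(z)$ for all $z\ge0$. Indeed, the first term suffices near $z=1$, and elsewhere $D(z)\asymp1+z^q$. Take $z=u/(hk)$ and multiply by $hAf/q$. The left side of (13) is then at most $\delta J_s+N_\delta\Delta_s^{(0)}$, which proves (iv). □

***Proof of Proposition 3***

We have

$$-\mathcal Le_\lambda=(1-\lambda/\kappa)xe^{\lambda x}=g^{1/q}e_\lambda^\theta,$$

and $e^{-\kappa x}e_\lambda'\to0$. By Proposition 1, $K<\infty$ and $f=e_\lambda$. Hence $f'-\lambda f=1$ and $xk(x)=e_{-\lambda}(x)/(1-\lambda/\kappa)$.

For any control with $X_T=0$ and finite cost, (22) becomes

$$J_t=A_t^{(\lambda)}e_\lambda(x)+C_t^{(\lambda)}+\Delta_t^{(\lambda)} .$$

The last term is non-negative and vanishes exactly when (16) holds. Lemma 2, with $\phi=f$ and $\bar k=k$, shows that (16) defines a unique strong solution with $X_T=0$ and finite cost. □

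***Proof of Proposition 4***

Sufficiency is Proposition 3 with $\lambda=0$, since a constant factor in $g$ does not change the optimizers.

For necessity, Hölder's inequality gives $K<\infty$. Start from $(t,1)$ with $u=\tilde h$. Since $\mathbb EX_s\ge\exp(-\int_t^s\tilde h)$ and $\mathbb EX_s\to0$ by (20), we have $\int_t^T\tilde h=\infty$. By (22) and (11),

$$\Delta_t^{(0)}\le\Phi(t,1)-A_tf(1)=o(A_t),\qquad t\uparrow T. \tag{27}$$

*Step 1: $k$ is constant on $(0,\infty)$.* Suppose not. Choose nondegenerate compact intervals $I_1,I_2\subset(0,\infty)$ with disjoint images under $k$. Every $z\ge0$ is at a fixed positive distance from at least one of these images. Hence there is $\delta_1>0$ such that, for each $z\ge0$, the inequality $fD(z/k)\ge\delta_1z$ holds throughout $I_1$ or throughout $I_2$.

Choose $s_1<s_2<T$ with $\int_t^{s_j}\tilde h=j$. Let $X^0$ solve (4) with $u=\tilde h$, $a=0$, $X_t^0=1$, and the same $B$. The comparison theorem gives $X\ge X^0$, and the equations for the means give $\mathbb E(X_s-X_s^0)\le\alpha_t$.

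For $s\in[s_1,s_2]$, $X_s^0$ has the law of $Z_\tau$ for some $\tau\in[1,2]$, where

$$\mathrm dZ=-Z\,\mathrm d\tau+\sigma\sqrt Z\,\mathrm dB,\qquad Z_0=1 .$$

This law is a Poisson mixture of gamma laws. Its density on $(0,\infty)$ is positive and jointly continuous in time and space. Thus, for $t$ near $T$, we have $\mathbb P(X_s\in I_j)\ge\delta_2>0$ for $j=1,2$ and $s\in[s_1,s_2]$, with $\delta_2$ independent of $t$. Taking $z=\tilde h_s/h_s$ gives

$$\Delta_t^{(0)}\ge\delta_1\delta_2\int_{s_1}^{s_2}A_s\tilde h_s\,\mathrm ds\ge\delta_1\delta_2A_t ,$$

which contradicts (27).

*Step 2: $g$ is linear.* Write $k=1/\mu$. Then $g=\mu^qf$ and $-\mathcal Lf=\mu f$. The function $W=e^{-\kappa x}(xf'-f)$ satisfies

$$W(0)=0,\qquad W'=\kappa(1-\mu)e^{-\kappa x}f .$$

Since $e^{-\kappa x}f$ is integrable, $W$ has a finite limit at infinity. Since $\psi\le f/S$, the function $W(x)/x$ is integrable on $[1,\infty)$. The limit is therefore $0$, which forces $\mu=1$ and $W\equiv0$. So $f$ and $g$ are multiples of $x$.

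Finally, $\mathbb EX_s>0$ for $s<T$ when starting from $(0,1)$. Hence (16) gives $\tilde h=h$ a.e. □

***Proof of Proposition 5***

Write $\tau=T-s$. Under (2), $1/w_s=A_s/h_s^m\asymp\tau^{m-\theta c}$. The control $u_s=2/\tau$ gives $X_s=O(\tau)$. Its running cost is $O(\tau^{p-1-\theta c})$, which is integrable if $\theta c<p$.

Conversely, let $X_T=0$ and $J_t<\infty$. We claim that, pathwise,

$$\int_s^TX_r^{p/q}u_r\,\mathrm dr\ge(a\tau)^{p/q} .$$

If $X\le a\tau$ on $[s,T]$, this follows from $\int_s^Tu_rX_r\,\mathrm dr\ge a\tau$ and $p\le q$. Otherwise, $X$ descends from $a\tau$ to $0$, and we integrate $-(X^{p/q})'\le X^{p/q}u$ along the descent.

By Hölder's inequality, the expectation of the left side is at most $q(J_s/A_s)^{1/q}$. Hence $A_s(a\tau)^p\le q^qJ_s\to0$, which requires $\theta c<p$. □

***Proof of Proposition 6***

Write $\mathcal L_s$ for the operator with volatility $\sigma_s$. Identities (20) and (21) remain valid.

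*Necessity.* Choose a non-decreasing $\phi\in C^2[0,\infty)$ with $\phi(0)=0$, $\phi'(x)=e^{2x/\sigma_-^2}$ on $[0,1]$, and $\phi'=0$ on $[2,\infty)$. Then $-\mathcal L_s\phi$ is non-positive outside $[1,2]$ and uniformly bounded on $[1,2]$. After multiplying $\phi$ by a small constant, we have $-\mathcal L_s\phi\le\beta\phi^\theta$ for all $s$.

Take a control with $X_T=0$ and finite cost, and put $y=\mathbb E\phi(X)$. The proof of (23) gives $A_sy_s\le J_s$. Young's inequality gives

$$Au\beta\phi^\theta\le\frac{gu^q}{qw}+\theta hA\phi ,$$

and hence

$$(Ay)'\ge aA\,\mathbb E\phi'(X)-\frac{\mathbb E[g(X)u^q]}{qw}.$$

Therefore $\int_t^Ta_sA_s\mathbb E\phi'(X_s)\,\mathrm ds\le J_t$. Since $\mathbb E\phi'(X_s)\to\phi'(0)>0$, we obtain $C_0<\infty$.

*Sufficiency.* Put

$$\phi(x)=e^{\lambda x}-1+\int_0^xe^{-r^\theta}\mathrm dr .$$

Then $\phi\asymp\min\{x,1\}e^{\lambda x}$ and $\phi'\le\lambda\phi+\phi'(0)$. For some $\delta>0$,

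$$-\mathcal L_s\phi\ge\lambda\Big(1-\frac{\lambda\sigma_+^2}2\Big)xe^{\lambda x}+\frac{\theta\sigma_-^2}2x^\theta e^{-x^\theta}\ge\delta\min\{x,1\}^\theta e^{\lambda x}.$$

Let $\bar k=N\min\{x,1\}^{1/q}$. For large $N$, $\bar k\mathcal L_s\phi\le-\phi$. The growth assumption gives $g\bar k^q\le N'\phi$ for some $N'$. Thus $N'\phi$ and $\bar k$ satisfy (25), and Lemma 2 gives a control with $X_T=0$ and finite cost. □

## References

[1] Yoshioka, H. (2025). A minimization principle behind the diffusion bridge of diurnal fish migration. arXiv:2509.03824.

[2] Yoshioka, H. (2025). CIR bridge for modeling of fish migration on sub-hourly scale. Chaos, Solitons & Fractals, 199, 116874.

[3] Yoshioka, H. (2025). Non-negative diffusion bridge of the McKean-Vlasov type: analysis of singular diffusion and application to fish migration. arXiv:2510.03692.

[4] Yoshioka, H. (2025). Diffusion bridge with misspecification: theory construction and application to high-resolution fish count data. arXiv:2512.06216.

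[5] Yoshioka, H. (2026). Multiple timescales in collective motion: daily and intraday upstream fish migration focusing on Feller condition. arXiv:2602.06606.

[6] Yoshioka, H., & Louriki, M. (2026). Diffusion bridge with randomized initial and terminal times and its application to fish migration. arXiv:2607.04253.

[7] Ankirchner, S., Jeanblanc, M., & Kruse, T. (2014). BSDEs with singular terminal condition and a control problem with constraints. SIAM Journal on Control and Optimization, 52(2), 893-913.

[8] Graewe, P., Horst, U., & Séré, E. (2018). Smooth solutions to portfolio liquidation problems under price-sensitive market impact. Stochastic Processes and their Applications, 128(3), 979-1006.

[9] Backhoff-Veraguas, J., & Zhang, X. (2024). Specific Wasserstein divergence between continuous martingales. arXiv:2404.19672.

[10] Aronson, D. G., & Peletier, L. A. (1981). Large time behaviour of solutions of the porous medium equation in bounded domains. Journal of Differential Equations, 39(3), 378-412.

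[11] Belohorec, Š. (1961). Oscillatory solutions of certain nonlinear differential equations of second order. Matematicko-Fyzikálny Časopis, 11, 250-255.

[12] Brezis, H., & Kamin, S. (1992). Sublinear elliptic equations in $\mathbb R^n$. Manuscripta Mathematica, 74, 87-106.

[13] Tan, X., & Touzi, N. (2013). Optimal transportation under controlled stochastic dynamics. The Annals of Probability, 41(5), 3201-3240.

[14] Brunick, G., & Shreve, S. (2013). Mimicking an Itô process by a solution of a stochastic differential equation. The Annals of Applied Probability, 23(4), 1584-1628.

[15] Revuz, D., & Yor, M. (1999). Continuous martingales and Brownian motion (3rd ed.). Springer, Berlin.

[16] Jacod, J., & Shiryaev, A. N. (2003). Limit theorems for stochastic processes (2nd ed.). Springer, Berlin.

[17] Stroock, D. W., & Varadhan, S. R. S. (1979). Multidimensional diffusion processes. Springer, Berlin.
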